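# Echo State Networks trained by Tikhonov least squares can converge at the first forecast step and diverge at the second

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart, Hook and Dawes proved that an Echo State Network (ESN) trained by Tikhonov least squares learns the next observation of an ergodic dynamical system in the $L^2(\mu)$ norm. We show that neither the norm nor the forecast horizon in this theorem can be improved, even with unlimited, noiseless, infinitely differentiable data. For every smooth volume preserving ergodic system, an arbitrarily small perturbation of any admissible observation function has the following effect. The one step error still tends to zero in $L^2(\mu)$, but it tends to infinity in every $L^p(\mu)$ with $p>2$. The root mean square error of the two step forecast grows like $(T/\lambda)^{1/2+o(1)}$, where $T$ is the number of neurons and $\lambda$ is the regularisation parameter. This is the fastest growth that the penalty permits. One observation function defeats all schedules with $\lambda/T\to0$ and $\lambda$ at least an inverse power of $T$. For real analytic data, both errors converge.

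## 1. Introduction

An Echo State Network (Jaeger, 2001) is a recurrent neural network in which only a linear readout is trained. Suppose that an ESN with $T$ neurons is driven by observations $z_k=\omega(\phi^k m)$ of a dynamical system $\phi$, and passes through states $x_k$. To forecast the observations, one chooses $W\in\mathbb R^T$ to minimise

$$\frac1\ell\sum_{k=0}^{\ell-1}|W^\top x_k-z_k|^2+\lambda|W|^2,$$

where $x_k$ is the state reached just before $z_k$ is read. The network then enters its *autonomous phase*, in which each prediction becomes the next input.

Hart, Hook and Dawes (2021) showed that, if $\phi$ is ergodic and the reservoir embeds its phase space, the one step error $e_1$ can be made small in $L^2(\mu)$ in this way. Their earlier theorem on the autonomous phase (Hart, Hook and Dawes, 2020) needs a $C^1$ approximation. They observed that least squares often seems to supply one in simulations, and asked for conditions under which it does.

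The natural candidates are smoothness of the data, smoothness of the invariant measure and a good choice of $\lambda$. We prove that all three together are insufficient. Let $e_2$ be the error at the second step of the autonomous phase, and put $\delta=\sqrt{\lambda/T}$. On a phase space of dimension $q$ we construct $C^r$ observation functions for which, as $\delta\to0$,

$$\|e_1\|_{L^2}\to0,\qquad \|e_2\|_{L^2}=\delta^{-1+o(1)},\qquad \|e_1\|_{L^p}=\delta^{-\frac{q(1-2/p)}{2r+q}+o(1)}\quad(p>2).$$

Both exponents are the largest possible, and both errors still diverge when $r=\infty$. The fault lies with the training rule, since universal approximation provides readouts that make $e_1$ and $e_2$ uniformly small.

It is well understood that iterated forecasts depend on the readout away from the embedded phase space (Lu, Hunt and Ott, 2018; Berry and Das, 2023). Zhang et al. (2024) found numerically that ill conditioned regression creates transverse instability, and Green, Abdallah and Silva Filho (2026) showed that one step supervision need not determine a recursive forecast. Abbajee et al. (2026) bound multistep errors under the assumption that local errors stay small along the predicted orbit. Our result concerns the particular readout that Tikhonov regularisation selects, and shows that accuracy can be lost as soon as one prediction is fed back.

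The closest lower bounds that we know concern the uniform error of regression. Maran and Szepesvári (2026) give a continuous target for which polynomial least squares diverges along a subsequence of degrees. Hou and Li (2026) construct kernels whose ridge bias is unbounded over a ball of targets, when the smoothness is less than half the dimension. They note that their examples do not give divergence for a fixed target or exclude every tuning scheme. Here the features are ordinary tanh neurons, the data are fixed and may be $C^\infty$, and divergence occurs along every schedule in the stated range.

Section 2 fixes the setting. Section 3 proves three lemmas and then the main result, Theorem 3.5. Section 4 treats generic and analytic observations and gives examples, and Section 5 describes what remains open.

## 2. Preliminaries on Echo State Networks

Throughout, $M$ is a compact smooth manifold without boundary, of dimension $q\ge1$. The map $\phi$ is a smooth diffeomorphism of $M$, ergodic for an invariant probability measure $\mu$ with a smooth positive density. We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm.

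We use the architecture of Hart, Hook and Dawes (2021), in which only the first $N$ of the $T$ neurons feed back into the reservoir.

**Definition 2.1.** (Core) A *core* is a map $F:\mathbb R^N\times\mathbb R\to\mathbb R^N$ of the form $F(x,z)=\tanh(Ax+Cz+b)$ with $\|A\|_2<1$.

By contraction, each continuous $\omega:M\to\mathbb R$ determines a unique continuous *state synchronisation map* (SSM) $f:M\to\mathbb R^N$ with

$$f\circ\phi=F(f,\omega) \tag{1}$$

(Grigoryeva, Hart and Ortega, 2021). We put $n=N+1$ and $y=(f,\omega):M\to\mathbb R^n$.

**Definition 2.2.** (Admissible) Start the recursion $x_{k+1}=F(x_k,z_k)$ at $x_0=f(m)$. The core is *controllable at $m$* if $(z_0,\dots,z_{N-1})\mapsto x_N$ has invertible derivative at $z_k=\omega(\phi^km)$. For $r\in\{1,2,\dots,\infty\}$, a function $\omega\in C^r(M)$ is *admissible* if $f$ is a $C^r$ embedding and the core is controllable along the orbit of some nonperiodic point $m_0$.

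An example of a core is the *delay line*, where $A$ is half the lower shift matrix, $C$ is the first basis vector and $b=0$. Each component $f_i$ is then an analytic function of $\omega\circ\phi^{-i}$ with positive derivative. The delay line is controllable everywhere, so $\omega$ is admissible exactly when its delay map is an embedding.

Controllability is a mild condition. For fixed $\omega$ and $m$, the relevant determinant is analytic in $(A,C,b)$ and is nonzero at the delay line. Almost every core is therefore controllable along a given orbit.

**Definition 2.3.** (Trained readout) For $\theta\in\mathbb R^{n+1}$ let $\sigma_\theta(y)=\tanh(\theta\cdot(y,1))$. Let $\theta_1,\dots,\theta_N$ be the rows of $[A,C,b]$, and let $\theta_{N+1},\theta_{N+2},\dots$ be independent standard Gaussian vectors. The *trained readout* is $w=\sum_{i\le T}W_i\sigma_{\theta_i}$, where $W$ minimises

$$\|w\circ y-\omega\circ\phi\|_2^2+\lambda|W|^2. \tag{2}$$

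We denote the minimum by $J$, so that $J\le\|\omega\|_2^2$. The errors at the first two steps of the autonomous phase are

$$e_1=w\circ y-\omega\circ\phi,\qquad e_2=w(f\circ\phi,\;w\circ y)-\omega\circ\phi^2.$$

By the ergodic theorem, $W$ is the limit as $\ell\to\infty$ of the readouts trained on almost any trajectory. Both errors depend continuously on $W$ in the uniform norm. Our conclusions therefore also hold for finite trajectories that are long enough in terms of $T$ and $\lambda$.

**Definition 2.4.** (Tuning) A *tuning* is a sequence of pairs $(T,\lambda)$ such that $\lambda/T\to0$ and $\lambda\ge T^{-K}$ for some constant $K$. We write

$$\delta=\sqrt{\lambda/T},\qquad \Lambda=\log(1/\delta).$$

Along a tuning, $T\to\infty$ and $\Lambda=O(\log T)$.

We will use two standard facts. There are compactly supported *Gevrey cutoffs* $\chi$, equal to one near a given compact set, supported in a given neighbourhood of it, and satisfying $|\partial^\alpha\chi|\le K^{1+|\alpha|}(|\alpha|!)^{9/8}$ for some $K$. Also, Taylor's theorem on balls of small radius $h$ gives

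$$\|g\|_{C^i(M)}\lesssim h^{-i-q/2}\|g\|_2+h^{l-i}\|g\|_{C^l(M)},\qquad 0\le i<l. \tag{3}$$

## 3. A Divergence Theorem for Echo State Networks

### 3.1. Consequences of the normal equations

We need only two properties of the trained readout. Its derivatives are $O(1/\delta)$, and its error is orthogonal, to within about $\delta$, to all sufficiently regular functions of $y$. The proof combines the norming set method of Jetter, Stöckler and Ward (1999) with an integral representation in the spirit of Irie and Miyake (1988).

**Lemma 3.1.** *There is an event of probability one on which the following hold for every continuous $\omega$ and every tuning, from some term of the tuning onwards.*

*(a) $\|w\|_{C^l(\mathbb R^n)}\le K_l\sqrt J/\delta$ for all $l$, where $K_l$ depends only on $l$ and $n$.*

*(b) If $|\xi|\le\Lambda^{5/4}$, then $\left|\int e_1\,e^{i\xi\cdot y}\,d\mu\right|\le\delta\sqrt J\exp(8\Lambda^{6/7})$.*

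*(c) If $V\in C_c^\infty(\mathbb R^n)$ satisfies $\|\partial^\alpha V\|_{L^1}\le\Lambda^{|\alpha|/20}(|\alpha|!)^{9/8}$ for all $\alpha$, then*

$$\left|\int e_1\,(V\circ y)\,d\mu\right|\le\delta\sqrt J\exp(\Lambda^{9/10}).$$

*Proof.* By the strong law of large numbers and the Vapnik–Chervonenkis inequality, almost surely the following hold for all large $T$:

- $T^{-1}\sum_{i\le T}e^{2|\theta_i|}$ is bounded by a constant depending only on $n$;
- every axis-parallel cube of Gaussian measure $\pi_0\ge T^{-1/4}$ contains at least $T\pi_0/2$ of the points $\theta_1,\dots,\theta_T$.

Since $|W|\le\sqrt{J/\lambda}$, the first property and the Cauchy–Schwarz inequality give (a).

For (b), put $R=\Lambda^{3/7}$ and $\Phi(\theta)=\int e_1\,(\sigma_\theta\circ y)\,d\mu$. The normal equations of (2) are $\Phi(\theta_i)=-\lambda W_i$, so

$$\sum_{i\le T}\Phi(\theta_i)^2\le T\delta^2J. \tag{4}$$

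As $y$ is bounded, $\Phi$ is holomorphic and bounded by $\sqrt J$ on a complex neighbourhood of $\mathbb R^{n+1}$ of fixed width.

Let $|\theta|\le2R$, and let $Q$ be the cube of side $1/\Lambda$ centred at $\theta$. By Cauchy's estimates, the Taylor polynomial $P$ of $\Phi$ of degree $\lceil\Lambda\rceil$ is within $\delta\sqrt J$ of $\Phi$ on $Q$. Markov's inequality in each variable gives $|\nabla P|\lesssim\Lambda^3\max_Q|P|$ on $Q$. Hence $|P|\ge\frac12\max_Q|P|$ on a subcube of side $\gtrsim\Lambda^{-3}$.

This subcube has Gaussian measure at least $e^{-3R^2}$, which exceeds $T^{-1/4}$ because $\Lambda=O(\log T)$. By (4), it contains a point $\theta_i$ with $\Phi(\theta_i)^2\le2\delta^2Je^{3R^2}$. We conclude that

$$|\Phi(\theta)|\le\delta\sqrt J\,e^{2R^2}\qquad(|\theta|\le2R). \tag{5}$$

We now build a plane wave from these neurons. Define the entire functions

$$\Psi(s)=\frac R{\sqrt\pi}\int_{-R/2}^{R/2}e^{-R^2(s-t)^2}dt,\qquad H(s)=e^{iR^2s}\Psi(s).$$

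For real $s$, integrating $H(\zeta)\coth(\zeta-s)$ around the strip $|\operatorname{Im}\zeta|\le\pi/2$ gives

$$H(s)=\frac1{2\pi i}\int_{\mathbb R}\big[H(t+i\pi/2)-H(t-i\pi/2)\big]\tanh(s-t)\,dt. \tag{6}$$

From the definitions,

$$|H(t\pm i\pi/2)|\le e^{5R^2}\Psi(t),\qquad \int_{\mathbb R}\Psi=R,\qquad \int_{|t|>R}\Psi\le Re^{-R^4/4}.$$

Put $a=\xi/R^2$. Then $|a|\le\Lambda^{11/28}=o(R)$, so $|a\cdot y|\le R/4$ on $M$. It follows that $|H(a\cdot y)-e^{i\xi\cdot y}|\le e^{-R^4/16}\le\delta$. Substitute $s=a\cdot y$ in (6) and integrate against $e_1$. Using (5) for $|t|\le R$ and $|\Phi|\le\sqrt J$ for $|t|>R$, we obtain (b).

For (c), we have $|\hat V|\le1$ and

$$|\hat V(\xi)|\le\big(\sqrt n\,\Lambda^{1/20}l^{9/8}/|\xi|\big)^l$$

for every $l\ge1$. Take $l=\lceil\Lambda\rceil$. Since $\frac1{20}+\frac98<\frac54$, the integral of $|\hat V|$ over $|\xi|>\Lambda^{5/4}$ is eventually less than $\delta$. Fourier inversion and (b) give (c). ∎

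From now on we work on this event. The lemma contains the $L^2(\mu)$ theorem of Hart, Hook and Dawes in the form that we need.

**Proposition 3.2.** *If $y$ is injective, then $\|e_1\|_2\to0$ along every tuning.*

*Proof.* Multiplying the normal equations by $W_i$ and summing gives

$$J=-\int e_1\,(\omega\circ\phi)\,d\mu. \tag{7}$$

The functions $e^{i\xi\cdot y}$ span a dense subspace of $L^2(\mu)$, by the Stone–Weierstrass theorem. As $e_1$ is bounded in $L^2(\mu)$, Lemma 3.1(b) shows that it tends weakly to zero. Hence $\|e_1\|_2^2\le J\to0$. ∎

### 3.2. A local construction

The main step takes place in Euclidean coordinates. Here $m\in\mathbb R^q$ runs along the data, $s$ is a transverse coordinate of the reservoir state, and $t$ is the next observation. The function $w_1(m,s)$ predicts $t$, and $w_2(m,s,t)$ predicts the observation after it.

We place the data extremely close to the parabola $s=t^2$, and hide useful information in the difference $s-t^2$. The normal equations force $w_2$ to amplify that difference by nearly $1/\delta$. To remain on the parabola, $w_1$ would have to compute $\sqrt s$ near zero, and it is too smooth to do so. Its error is then amplified by $w_2$.

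For a polynomial $v$, let $\|v\|$ be the sum of the absolute values of its coefficients. Put

$$\gamma(r,p)=\frac{q(1-2/p)}{2r+q}.$$

**Lemma 3.3.** (The parabola) *Let $1\le r<\infty$. There are $k_0,c\ge1$, depending only on $q$ and $r$, with the following property. Fix an integer $k\ge k_0$, and for small $h>0$ put $\epsilon=h^k$. There are smooth functions $S,\Theta,\Xi$ on $\mathbb R^q$, with $C^r$ norms $O(h)$ and supported in a ball $\Omega$ of radius $O(h)$ about the origin, for which the following implication holds.*

*Given smooth functions $w_1(m,s)$ and $w_2(m,s,t)$, define on $\Omega$*

$$e=w_1(m,S)-\Theta,\qquad e'=w_2(m,S,\Theta)-\Xi,\qquad e''=w_2(m,S,w_1(m,S))-\Xi.$$

*Suppose that*

*(H1) $w_1$ and $w_2$ have $C^{2k+1}$ norms $O(1/(\epsilon h))$ on fixed neighbourhoods of the origin;*

*(H2) $e$ and $e'$ have $L^2(\Omega)$ norms $O(1)$;*

*(H3) for all polynomials $v,v'$ with $v(m,0)=0$ and $v'(m,0,0)=0$,*

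$$\int_\Omega e\,v(m,S)\,dm=O(\|v\|\epsilon/h),\qquad \int_\Omega e'\,v'(m,S,\Theta)\,dm=O(\|v'\|\epsilon/h).$$

*Then, for $h$ below a threshold depending only on $q,r,k$ and the neighbourhoods and constants in these hypotheses,*

$$\operatorname{Leb}\{|e''|\ge h^c/\epsilon\}\ge h^c,\qquad \|e'\|_{L^p(\Omega)}\ge h^c\epsilon^{-\gamma(r,p)}\quad(2\le p\le\infty).$$

*Proof.* Implied constants may depend on $k$, but never on $h$. Let $\mathbb B$ be the unit ball of $\mathbb R^q$, and let $\psi(x)=\exp(-1/(1-|x|^2))$ on $\mathbb B$, extended by zero. For polynomials $\Pi(x,\tau)$ of degree at most $8k$ we have

$$\|\Pi\|\lesssim\|\Pi(x,\psi(x))\|_{L^2(\mathbb B)}. \tag{8}$$

To see this, suppose that $\sum_l\Pi_l(x)\psi(x)^l=0$ on $\mathbb B$. The first nonzero $\Pi_l$ would be $O(\psi)$. It would then vanish to infinite order at the end of every radius, which is impossible. So the right side of (8) is a norm on a finite dimensional space, and (8) follows.

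*The construction.* Put $d=2r+q+5$ and $\nu=3r+q+4$. Choose distinct points $a_1,\dots,a_I\in\mathbb R^q$, with first coordinates greater than $2$, such that no nonzero polynomial of degree at most $d$ vanishes at all of them. Set

$$h_1=h^{d+1},\quad \rho=h_1^{r+1},\quad \Delta=h\rho^3h_1^q,\quad \eta=\epsilon h^{-(r+q+3)},\quad h_2=\epsilon^{2/(2r+q)}.$$

The first three are powers of $h$ with exponents independent of $k$, and $h^{2\nu d}\le\Delta$. We choose $k_0$ so that $k\ge k_0$ implies

$$h_2\le h_1,\qquad \eta\le\Delta,\qquad \epsilon h^{-1-2\nu I}\le\Delta. \tag{9}$$

Choose $\beta\in C_c^\infty(\mathbb B)$ with $\int\beta^2=1$, orthogonal to all polynomials of degree at most $2k$. Define

$$\Xi(m)=h^{r+1}\beta(m/h),\qquad \Theta(m)=\rho\sum_i\psi\Big(\frac{m-ha_i}{h_1}\Big),$$

$$S(m)=\Theta(m)^2+\eta\,\beta(m/h)+h\,h_2^r\sum_i\psi\Big(\frac{m+ha_i}{h_2}\Big).$$

We call the terms of $\Theta$ *bumps* and the terms of the last sum *spikes*. For small $h$, the bumps, the spikes and $\beta(m/h)$ have disjoint supports. All three functions have $C^r$ norm $O(h)$, and the spikes have $L^2$ norm $O(h\epsilon)$.

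Let $\tilde w_1,\tilde w_2$ be the Taylor polynomials of degree $2k$ at the origin. By (H1), within distance $O(h)$ of the origin,

$$w_i=\tilde w_i+O(\epsilon),\qquad \nabla w_i=\nabla\tilde w_i+O(\epsilon/h). \tag{10}$$

Put $G=\epsilon h\,w_2$, which is bounded in $C^{2k+1}$, and $\kappa(m)=\partial_sG(m,0,0)$.

*Step 1: the transverse derivative is large.* Apply (H3) with $v'=s-t^2$. The bumps contribute nothing, and by (H2) the spikes contribute $O(h\epsilon)$. Dividing by $\eta$ gives

$$\int e'(m)\beta(m/h)\,dm=O(h^{r+q+2}).$$

On the support of $\beta=\beta(m/h)$ we have

$$e'=\tilde w_2(m,0,0)+O(\epsilon)+h^{-(r+q+4)}\big(\kappa\beta+O(\eta)\big)-h^{r+1}\beta.$$

The first term is orthogonal to $\beta$. Substituting $m=hx$, we find that

$$\int\kappa(hx)\beta(x)^2\,dx=h^d(1+O(h)).$$

On bounded sets, $x\mapsto\kappa(hx)$ is within $O(h^{d+1})$ of a polynomial of degree at most $d$. That polynomial must have norm $\gtrsim h^d$. By the choice of the $a_i$,

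$$\max_i|\kappa(ha_i)|\gtrsim h^d,\qquad \max_i|\kappa(-ha_i)|\gtrsim h^d. \tag{11}$$

*Step 2: the $L^p$ error.* Choose $i$ attaining the second maximum in (11), and put

$$\Pi(x,\tau)=\tilde w_2(-ha_i+h_2x,\;hh_2^r\tau,\;0).$$

On this spike, $e'=\Pi(x,\psi(x))+O(\epsilon)$. By (10) and (11), the coefficient of $\tau$ in $\Pi$ has modulus

$$\gtrsim hh_2^r\,h^d/(\epsilon h)=h^dh_2^{-q/2}.$$

By (8) and Hölder's inequality on $\mathbb B$,

$$\|e'\|_{L^p(\Omega)}\gtrsim h^dh_2^{q/p-q/2}=h^d\epsilon^{-\gamma(r,p)},$$

uniformly for $2\le p\le\infty$.

*Step 3: the readout near the parabola.* Now choose $i$ attaining the first maximum in (11). Let $D$ be the ball of points $m=ha_i+h_1x$ with $x\in\mathbb B$. Since $\kappa$ has bounded derivative, $|\kappa|\gtrsim h^d$ on $D$.

On $D$ we have $(S,\Theta,\Xi)=(\rho^2\psi^2,\rho\psi,0)$. So at $\tau=\psi(x)$ the polynomial $\tilde w_2(ha_i+h_1x,\rho^2\tau^2,\rho\tau)$ equals $e'+O(\epsilon)$. By (H2) and (8), its norm is $O(h_1^{-q/2})$. Consequently

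$$G(m,t^2,t)=O(\epsilon h_1^{-q/2})=O(\rho^3)\qquad(m\in D,\ |t|\le2\rho).$$

For $|s|\le4\rho^2$ and $|t|\le2\rho$ we also have $\partial_sG(m,s,t)=\kappa(m)+O(\rho)$. The mean value theorem gives, in this range and for $m\in D$,

$$G(m,s,t)=\kappa(m)(s-t^2)+O(\rho^3). \tag{12}$$

*Step 4: the first forecast misses the parabola.* Define

$$Q(x,u)=\rho^{-1}\tilde w_1(ha_i+h_1x,\rho^2u),\qquad g(x)=Q(x,\psi(x)^2).$$

Then $w_1(m,S)=\rho g(x)+O(\epsilon)$ on $D$. We establish three properties of $g$.

First, (H2) and (8) give $\|Q\|=O(\rho^{-1}h_1^{-q/2})$. The same bound holds for the Lipschitz constant of $g$.

Second, $\sup_{\mathbb B}|g^2-\psi^2|\gtrsim1$. Indeed, at $x=0$ and $\tau=\sqrt{-1}$ the polynomial $Q(x,\tau^2)^2-\tau^2$ takes the value $Q(0,-1)^2+1$. Its norm is therefore at least one, and (8) applies.

Third, $|g|\le1$ somewhere in $\mathbb B$. To prove this, apply (H3) with

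$$v(m,s)=s\,L(m/h),\qquad L(x)=\prod_{i'\ne i}|x-a_{i'}|^{2\nu}.$$

Here $\|v\|=O(h^{-2\nu I})$, so the integral in (H3) is $O(\Delta)$ by (9). By (H2), the other bumps contribute $O(h^{2\nu d})$, the support of $\beta$ contributes $O(\eta)$, and the spikes contribute $O(h\epsilon)$. The contribution of $D$ is thus $O(\Delta)$. Dividing by $\rho^3h_1^q$ gives

$$\int_{\mathbb B}(g-\psi)\,\psi^2\,L(a_i+h^dx)\,dx=O(h).$$

The factor $L$ is bounded below by a positive constant, and $0\le\psi<1/2$. For small $h$, we can therefore have neither $g>1$ throughout $\mathbb B$ nor $g<-1$ throughout $\mathbb B$. The third property follows by connectedness.

There is now a point at which $|g|\le3/2$ and $|g^2-\psi^2|\gtrsim1$. If $|g|\le3/2$ everywhere, the second property supplies it. Otherwise the third property and continuity supply a point with $|g|=3/2$.

By the first property, $|g|\le7/4$ and $|g^2-\psi^2|\gtrsim1$ on a subset of $\mathbb B$ of measure $\gtrsim(\rho h_1^{q/2})^q$. On the corresponding subset of $D$ we may use (12) with $s=S$ and $t=w_1(m,S)$. Since $\rho=o(h^d)$, we obtain

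$$|e''|\gtrsim\frac{h^d\rho^2}{\epsilon h}\quad\text{on a set of measure}\quad\gtrsim h_1^q(\rho h_1^{q/2})^q.$$

Apart from $\epsilon$, every factor here and in the conclusion of Step 2 is a power of $h$ with exponent depending only on $q$ and $r$. Taking $c$ larger than the resulting exponents completes the proof. ∎

### 3.3. Prescribing the reservoir state

We may alter only the scalar function $\omega$, and the reservoir may remember an alteration for ever. Controllability lets us produce the states that we want and then erase their effect exactly.

Let $\omega_0$ be admissible, with associated $f_0$, $y_0$ and $m_0$. The $N$ step map ending at $f_0(\phi m_0)$ factors through $F$, so $F$ is a submersion at $y_0(m_0)$. Choose a linear functional $\zeta$ on $\mathbb R^n$ such that $\hat F=(F,\zeta)$ is an analytic diffeomorphism near that point. For any $\omega$, define

$$Z_\omega=(\hat F\circ y,\ \omega\circ\phi,\ \omega\circ\phi^2)=(f\circ\phi,\ \zeta\circ y,\ \omega\circ\phi,\ \omega\circ\phi^2).$$

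**Lemma 3.4.** (Steering) *The point $m_0$ has a compact neighbourhood $U'$, inside an open neighbourhood $U$, with the following property. Every $C^r$ map $Z:U\to\mathbb R^{N+3}$ that is close enough to $Z_{\omega_0}$ and equals it outside $U'$ is the restriction of $Z_\omega$ for some $\omega\in C^r(M)$. Moreover, $(\omega,f)\to(\omega_0,f_0)$ in $C^r$ as $Z\to Z_{\omega_0}$ in $C^r$.*

*Proof.* Take $U$ so small that the sets $\phi^kU$, for $-N\le k\le N+3$, are disjoint. For $m\in U$, the value $Z(m)$ prescribes a state $x_0$ and inputs $z_0,z_1,z_2$. These determine $x_1,x_2,x_3$.

Choose inputs $z_{-N},\dots,z_{-1}$ that steer $x_{-N}=f_0(\phi^{-N}m)$ to $x_0$. Choose inputs $z_3,\dots,z_{N+2}$ that steer $x_3$ to $x_{N+3}=f_0(\phi^{N+3}m)$. After shrinking $U$, controllability and the implicit function theorem give these inputs as locally unique smooth functions of the initial and final states. By uniqueness, they are the original inputs wherever $Z=Z_{\omega_0}$.

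Set $\omega(\phi^km)=z_k$ and $f(\phi^km)=x_k$ along these orbit segments, and leave $\omega_0$ and $f_0$ unchanged elsewhere. Both maps are $C^r$ and depend continuously on $Z$. Each segment begins and ends at its original state, so (1) holds on all of $M$. Thus $f$ is the SSM of $\omega$. ∎

### 3.4. A Divergence Theorem for ESNs

We now place copies of the local construction in disjoint balls, as in the classical gliding hump argument. Each ball deals with one interval of values of $\delta$. The intervals leave no gaps, so a tuning cannot avoid them, even if it is chosen with knowledge of the weights and the data.

**Theorem 3.5.** *Let $r\in\{1,2,\dots,\infty\}$ and let $\omega_0\in C^r(M)$ be admissible. Every $C^r$ neighbourhood of $\omega_0$ contains a function $\omega$, independent of the Gaussian weights, whose SSM is a $C^r$ embedding and for which the following hold almost surely, simultaneously along all tunings.*

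*(i) $\|e_1\|_2\to0$.*

*(ii) $\|e_2\|_p=\delta^{-1+o(1)}$ for every $0<p\le\infty$.*

*(iii) $\|e_1\|_p\to\infty$ for every $2<p\le\infty$. If $r<\infty$, then $\|e_1\|_p=\delta^{-\gamma(r,p)+o(1)}$.*

*No $C^r$ observation function with a $C^r$ SSM gives a larger exponent in (ii) or (iii).*

*Proof. Upper bounds.* Lemma 3.1(a) gives $\|e_2\|_\infty=O(1/\delta)$. If $r<\infty$, it also gives $\|e_1\|_{C^r}=O(1/\delta)$. Taking $h=\delta^{2/(2r+q)}$ in (3) yields $\|e_1\|_\infty=O(\delta^{-q/(2r+q)})$. Therefore

$$\|e_1\|_p\le\|e_1\|_2^{2/p}\|e_1\|_\infty^{1-2/p}=O(\delta^{-\gamma(r,p)}).$$

This proves the last assertion.

We keep $(\omega,f)$ in a $C^1$ neighbourhood of $(\omega_0,f_0)$ in which $f$ is an embedding and $y$ is uniformly bi-Lipschitz. Then (i) follows from Proposition 3.2, and $J=O(1)$ uniformly.

*One ball.* Choose a smooth chart centred at $m_0$ in which $\mu$ is Lebesgue measure. One is obtained from any chart by integrating the density along the first coordinate. Put

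$$m_j=(1/j,0,\dots,0),\qquad B_j=B(m_j,j^{-3}),\qquad \epsilon_j=\exp(-e^{\sqrt j}).$$

For large $j$, the doubled balls $2B_j$ are disjoint and lie in $U'$.

The map $f_0\circ\phi$ is an embedding of a closed manifold, so $N>q$. Choose vectors $E_1,\dots,E_{N-q}$ spanning a complement to the range of its derivative at $m_0$.

Fix a finite $r'\le r$ and an integer $k\ge k_0(q,r')$. Put $\epsilon=\epsilon_j$ and $h=\epsilon^{1/k}$, and take $S,\Theta,\Xi$ from Lemma 3.3 with smoothness $r'$. Measure $m$ from $m_j$. Let $(P,P_0,P_1,P_2)$ be the Taylor polynomial of $Z_{\omega_0}$ of degree $r'$ at $m_j$, where $P$ takes values in $\mathbb R^N$.

Using a rescaled cutoff supported in $2B_j$, replace $Z_{\omega_0}$ by this polynomial on $B_j$. Then add the local construction, so that on $B_j$

$$Z=(P+SE_1,\ P_0,\ P_1+\Theta,\ P_2+\Xi). \tag{13}$$

The $C^{r'}$ norm of the first change is at most a constant times the oscillation of $D^{r'}Z_{\omega_0}$ on $2B_j$. That of the second is $O(h)$. Both tend to zero as $j\to\infty$.

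We claim that the following holds for all large $j$, with a threshold that does not depend on the changes made elsewhere. If $Z_\omega$ satisfies (13), and the conclusions of Lemma 3.1 hold with $\epsilon_{j+1}<\delta\le\epsilon_j$, then

$$\mu\{|e_2|\ge\epsilon_j^{-1+c/k}\}\ge\epsilon_j^{c/k},\qquad \|e_1\|_p\ge\epsilon_j^{-\gamma(r',p)+c/k}\quad(p\ge2), \tag{14}$$

where $c=c(q,r')$.

Since $\log\epsilon_{j+1}/\log\epsilon_j\to1$ and $j\le(\log\Lambda)^2$, for large $j$ we have

$$\delta\ge\epsilon h,\qquad \delta\exp(\Lambda^{9/10})\le\epsilon/h,\qquad j^5\le\Lambda^{1/20},\qquad h\le j^{-5}. \tag{15}$$

For $\mathbf s\in\mathbb R^{N-q}$ put $X(m,\mathbf s)=P(m)+\sum_is_iE_i$, and define

$$\Gamma_1(m,\mathbf s,t)=\hat F^{-1}\big(X(m,\mathbf s),P_0(m)+t\big),\qquad \Gamma_2(m,\mathbf s,t)=\big(X(m,\mathbf s),P_1(m)+t\big).$$

The coefficients of the polynomials converge as $j\to\infty$, and the limiting maps have invertible derivative at the origin. So $\Gamma_1,\Gamma_2$ and their local inverses are holomorphic on balls of radius independent of $j$, with uniform bounds.

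Identify a scalar $s$ with $(s,0,\dots,0)$. On $B_j$, equation (13) says that $y(m)=\Gamma_1(m,S,0)$ and $y(\phi m)=\Gamma_2(m,S,\Theta)$. Put

$$w_1(m,s)=w(\Gamma_1(m,s,0))-P_1(m),\qquad w_2(m,s,t)=w(\Gamma_2(m,s,t))-P_2(m).$$

The three errors in Lemma 3.3 are then exactly

$$e=e_1,\qquad e'=e_1\circ\phi,\qquad e''=e_2.$$

Hypothesis (H1) follows from Lemma 3.1(a) and (15). Hypothesis (H2) follows from $J=O(1)$ and the invariance of $\mu$.

To check (H3), let $v'(m,s,t)$ be a polynomial vanishing when $s=t=0$, regarded as independent of $s_2,\dots,s_{N-q}$. Take a Gevrey cutoff $\chi$ equal to one near the origin, and define

$$V(u)=\chi\big(j^4(u-\Gamma_2(0))\big)\;v'(\Gamma_2^{-1}(u)).$$

Cauchy's estimates and the Leibniz rule give

$$\|\partial^\alpha V\|_{L^1}\le K\|v'\|(Kj^4)^{|\alpha|}(|\alpha|!)^{9/8},$$

with $K$ independent of $j$ and $v'$. By (15), Lemma 3.1(c) applies to $V/(K\|v'\|)$ and gives

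$$\int e_1\,(V\circ y)\,d\mu=O(\|v'\|\epsilon/h).$$

The support of $V$ lies within $O(j^{-4})$ of $y(\phi m_j)$. As $y$ is bi-Lipschitz, $V\circ y$ vanishes outside $\phi B_j$. On $B_j$, the function $v'(m,S,\Theta)$ vanishes outside $\Omega$, and at points of $\Omega$ the cutoff equals one. By invariance of $\mu$, the last integral is therefore $\int_\Omega e'\,v'(m,S,\Theta)\,dm$.

This is the second estimate in (H3). The first follows in the same way with $\Gamma_1$ in place of $\Gamma_2$. Lemma 3.3 now gives (14).

*All the balls.* For $i=1,2,\dots$, let $r_i=r$ if $r$ is finite, and $r_i=i$ otherwise. Choose integers $k_i\ge k_0(q,r_i)$ with

$$k_i\ge i\,(2r_i+q)\,c(q,r_i).$$

Choose $j_1<j_2<\cdots$ so that, for $j\ge j_i$ and parameters $(r_i,k_i)$, the claim holds, $h\le1/2$, and the change in $2B_j$ has $C^{r_i}$ norm at most $1/i$. Make this change for $j_i\le j<j_{i+1}$, for every $i\ge i_0$.

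The supports are disjoint, so the sum of the changes converges in $C^r$. It tends to zero in $C^r$ as $i_0\to\infty$. For large $i_0$, Lemma 3.4 realises the result by a function $\omega$ in the required neighbourhood. None of these choices involves the Gaussian weights or the tuning.

Along any tuning, each sufficiently late $\delta$ lies in some interval $(\epsilon_{j+1},\epsilon_j]$, with $j_i\le j<j_{i+1}$ and $i\to\infty$. Then $\delta=\epsilon_j^{1+o(1)}$ and $c(q,r_i)/k_i\to0$. So (14) gives the lower bound in (ii), and the lower bound in (iii) for finite $r$.

For $r=\infty$ and $p>2$, it gives

$$\|e_1\|_p\ge\Big(\epsilon_j^{-1/(2r_i+q)}\Big)^{q(1-2/p)-1/i}.$$

The base is at least $2^i$, so this tends to infinity. ∎

In particular, the trained readouts converge neither uniformly nor in $C^1$, even on the embedded phase space itself.

## 4. Generic and analytic observations

Divergence along a subsequence is typical in the sense of Baire category.

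**Corollary 4.1.** *Take the delay line core, fix a tuning, and let $\mathcal U\subset C^r(M)$ be the open set of admissible functions. Almost surely, a residual set of $\omega\in\mathcal U$ satisfies*

$$\|e_1\|_2\to0,\qquad \limsup\frac{\log\|e_2\|_2}{\log(1/\delta)}=1.$$

*Proof.* For fixed weights, $T$ and $\lambda$, the number $\|e_2\|_2$ depends continuously on $\omega$. Hence the set of $\omega$ for which $\|e_2\|_2>\delta^{-1+1/i}$ at some term beyond the $i$th is open. It is dense by Theorem 3.5, whose event of probability one does not depend on $\omega$. Intersect these sets over $i$, and use Proposition 3.2 and the bound $\|e_2\|_\infty=O(1/\delta)$. ∎

The smoothness in Theorem 3.5 cannot be raised to analyticity. Rapid approximation of very regular targets by random features is known (see Ming and Yu, 2026), and Lemma 3.1 gives the statement that we need directly.

**Proposition 4.2.** *Suppose that $M,\phi,\omega$ and $f$ are real analytic and that $f$ is an embedding. Then, almost surely, along every tuning,*

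$$\|e_1\|_{C^1(M)}+\|e_2\|_\infty\le\delta^{1-o(1)}.$$

*Proof.* Extend $\omega\circ\phi\circ y^{-1}$ analytically to a tubular neighbourhood of $y(M)$, and multiply by a Gevrey cutoff. A constant multiple of the resulting function eventually satisfies the hypothesis of Lemma 3.1(c). By (7), $J\le\delta^{1-o(1)}\sqrt J$.

Thus $\|e_1\|_2\le\delta^{1-o(1)}$, and Lemma 3.1(a) gives $\|w\|_{C^l}\le\delta^{-o(1)}$ for every $l$. Apply (3) with $h=\delta^{1/l}$ and $l$ arbitrarily large to obtain the bound on $\|e_1\|_{C^1}$. Finally, $|e_2|\le|e_1\circ\phi|+\|w\|_{C^1}|e_1|$. ∎

For a concrete example, let $\phi$ be an irrational rotation of the circle, and take $\omega_0=\cos$, the delay line with $N=2$, and $\lambda=1$. The delay map traces an ellipse, so $\omega_0$ is admissible. Its two step error is at most $T^{-1/2+o(1)}$. Arbitrarily $C^\infty$ close to it lies an observation function whose two step error is $T^{1/2+o(1)}$. The divergence therefore needs no chaos.

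It also occurs for chaotic systems. Suppose that $\phi$ has finitely many points of period at most $2q$, and that the derivative of the return map at each has distinct eigenvalues. Takens' theorem then says that the delay map with $2q+1$ entries is an embedding for an open dense set of $C^2$ observations (Takens, 1981; Huke, 2006). This applies to Arnold's cat map. Some trigonometric polynomial is therefore admissible for the delay line with $N=5$, and both conclusions of the previous example hold for it.

## 5. Conclusions and future work

The theorem of Hart, Hook and Dawes is sharp in two respects. The exponent $2$ cannot be replaced by a larger one, and one forecast step cannot be replaced by two. This remains so for infinitely smooth data, a smooth invariant measure and every tuning. For real analytic data, least squares does give a $C^1$ approximation along the embedded phase space.

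The result has limits. It is asymptotic, and gives no useful estimate of the network size at which divergence begins. The two step error is shown to be large on a set of measure $\delta^{o(1)}$. We have not shown that this measure stays bounded below, so the theorem does not decide whether clipped forecasts converge. The proof also uses a smooth invariant density, and so does not cover the physical measure of the Lorenz attractor. Extending it to such measures, and to unregularised least squares, are natural next steps.
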